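# The logarithmic price of a linear last layer after Neural Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Neural Collapse each class becomes a single point in feature space, and the last layer selects the nearest of these points. That a linear layer can do this is a fact of Euclidean geometry. We ask how much a linear layer must lose when perturbations of the features are measured in another norm, as with Laplace noise or an $\ell_\infty$ adversary. For $C$ classes, the worst-case loss of margin is a factor $\Theta(\log C)$. It is at most $2\ln C$ for every norm, dimension and arrangement of class-means. It exceeds $\frac12\ln(C/64)$ for certain Simplex Equiangular Tight Frames in $\ell_1$ and in $\ell_\infty$. The classical ellipsoid argument gives only $\sqrt{C-1}$. It follows that, in every norm, some linear layer always returns an $O(\log C)$-approximate nearest class-mean, and this order is optimal. The proof identifies the obstructions to linear classification with flows on directed networks.

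**Significance.** A classification deepnet ends in one linear score per class. For collapsed classes in isotropic Gaussian noise, this restriction costs nothing. We determine its worst-case cost, up to a constant factor, when an arbitrary norm describes the noise. The cost grows logarithmically with the number of classes and has a bound independent of the feature dimension.

## 1. Introduction

Papyan, Han and Donoho [1] found a common geometry in the last layer of trained deepnets. Activations collapse to their class-means (NC1), and the means form a Simplex Equiangular Tight Frame, or ETF (NC2). The classifier aligns with the means (NC3), and its decision becomes the Euclidean Nearest Class-Center, or NCC, rule (NC4). To explain this, they studied class-means observed in vanishing Gaussian noise and read by a linear decoder. In that model linearity is free, because the best decoder of any kind is already linear.

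In other norms the NCC rule is generally not linear, and its decision regions need not be convex. This suggests a question:

> *Once the classes have collapsed, how much margin is lost by requiring the last layer to be linear?*

Two classes lose nothing: the Hahn–Banach theorem provides a hyperplane at half their distance from both. With $C$ classes, however, all $\binom C2$ hyperplanes must come from only $C$ scores. One might expect this constraint to cost a power of $C$, and the classical estimate is indeed a power. We call the cost the **price of linearity** and establish three facts about it.

- **(PL1) Logarithmic ceiling:** In every norm and dimension the price is $O(\log C)$. A single classifier achieves this for all pairs of classes at once, each pair relative to its own distance.
- **(PL2) Sharpness under Neural Collapse:** In $\ell_1$ and $\ell_\infty$ the price can be of order $\log C$, even when (NC1) and (NC2) hold exactly.
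- **(PL3) Euclidean rigidity:** For a fixed norm and arbitrarily many classes, the worst all-pairs price is within a factor $2$ of the Banach–Mazur distance to Euclidean space. Only Euclidean norms have no loss.

## 2. Setting

### A. Collapsed classes

Fix a norm $\|\cdot\|$ on the feature space $\mathbb R^p$, with dual norm $\|\cdot\|_*$. Let $M=[\mu_1,\dots,\mu_C]$ have $C\ge2$ distinct columns, and put
$$d_{cc'}=\|\mu_c-\mu_{c'}\|,\qquad \Delta=\min_{c\ne c'}d_{cc'}.$$
We call $M$ a *Simplex ETF* if $M^\top M$ is a positive multiple of $I-\frac1C\mathbf 1\mathbf 1^\top$. All perturbations below act on the features.

### B. Margins

A linear classifier $(W,b)$ has scores $s_c(h)=\langle w_c,h\rangle+b_c$. It outputs the index $\hat\gamma(h)$ of the largest score, with ties going to the smallest index. Define
$$m_{cc'}=\inf\{\|z\|: s_{c'}(\mu_c+z)\ge s_c(\mu_c+z)\},\qquad m=\min_{c\ne c'}m_{cc'}.$$
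If $m>0$, the $w_c$ are distinct and
$$m_{cc'}=\frac{s_c(\mu_c)-s_{c'}(\mu_c)}{\|w_c-w_{c'}\|_*}.\tag{1}$$

The number $m$ is the classifier's robust radius. Smaller perturbations of a class-mean cause no error. Conversely, either an open half-space of errors lies at distance $m$ from some class-mean, or two scores coincide and one class is never predicted.

No rule of any kind has robust radius above $\Delta/2$, as the midpoint of a closest pair shows. The NCC rule in the norm $\|\cdot\|$ attains $\Delta/2$.

### C. Formalization of the price

**Definition 1.** The *price of linearity* and the *all-pairs price* are
$$\kappa(M)=\inf_{W,b}\frac{\Delta}{2m},\qquad \bar\kappa(M)=\inf_{W,b}\ \max_{c\ne c'}\frac{d_{cc'}}{2m_{cc'}}.$$

We have $1\le\kappa\le\bar\kappa$. For a Euclidean norm both equal $1$.

## 3. Results

The claims of Section 1 correspond to the following statements.

- The price is at most logarithmic: Theorem 1.
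- Simplex ETFs can pay a logarithmic price: Theorem 2.
- Only Euclidean norms are free: Theorem 6.

**Theorem 1.** *For every norm on $\mathbb R^p$ and every $M$,*
$$\kappa(M)\le 2\ln C,\qquad \bar\kappa(M)\le\tfrac83\ln C.$$
*For the $\ell_q$ norm, $1\le q\le\infty$, one has $\kappa(M)\le(2\ln C)^{|1-2/q|}$.*

**Theorem 2.** *Let $C>64$ and $\varepsilon>0$, and let the norm be $\ell_1$ or $\ell_\infty$. In some dimension $p$ there is a Simplex ETF $M$ with*
$$\kappa(M)>\tfrac12\ln(C/64).$$
*It can be chosen so that, in addition, the self-dual classifier $(W,b)=(M^\top,0)$ has $m<\varepsilon\Delta$.*

The proofs are in Sections C and D of the Supplementary Material (SI).

## 4. Discussion

The two theorems place the worst-case price between $(\frac12-o(1))\ln C$ and $2\ln C$. They also separate the best linear classifier from the self-dual one. On an exact Simplex ETF the self-dual classifier can lose an arbitrarily large factor, while another linear classifier loses only a logarithm.

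### A. Large-deviations perspective

Let $\gamma$ be a uniformly random class and observe $h=\mu_\gamma+\sigma Z$. Here $Z$ is independent of $\gamma$, with density proportional to $\exp(-\|z\|^\tau/\tau)$ for some $\tau\ge1$. A decoder has error exponent
$$\beta=-\lim_{\sigma\to0}\sigma^\tau\ln P\{\hat\gamma(h)\ne\gamma\}.$$
The model of [1] is the Euclidean norm with $\tau=2$. Independent Laplace noise is the $\ell_1$ norm with $\tau=1$.

**Corollary 3.** *The supremum of $\beta$ over linear decoders is $\kappa(M)^{-\tau}$ times the Bayes exponent. For Laplace noise this ratio is always at least $1/(2\ln C)$. For $C>64$ it is below $2/\ln(C/64)$ on some Simplex ETFs.*

*Proof.* By Laplace's method, $-\sigma^\tau\ln P\{\sigma Z\in U\}\to\inf_{z\in U}\|z\|^\tau/\tau$ when $U$ is a nonempty open set or the complement of a ball. By Section 2B, a linear decoder therefore has $\beta=m^\tau/\tau$.

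Take a small ball about the midpoint of a closest pair. Any decoder mislabels at least half of its volume for one of the two classes. The Bayes exponent is thus at most $(\Delta/2)^\tau/\tau$, and the NCC rule attains this value. Now apply Theorems 1 and 2. ∎

### B. What remains of (NC4)

**Corollary 4.** *For every norm and every $M$, some linear classifier satisfies*
$$\|h-\mu_{\hat\gamma(h)}\|\le(1+6\ln C)\min_c\|h-\mu_c\|\qquad\text{for all }h\in\mathbb R^p.$$
*For the frames of Theorem 2, no linear classifier achieves the factor $\ln(C/64)-1$.*

*Proof.* By Theorem 1 we may choose a classifier with $m_{cc'}>d_{cc'}/(6\ln C)$ for all pairs. If $\hat\gamma(h)=c'\ne c$, then $\|h-\mu_c\|\ge m_{cc'}$. Hence
$$\|h-\mu_{c'}\|\le\|h-\mu_c\|+d_{cc'}\le(1+6\ln C)\|h-\mu_c\|.$$
For the frames of Theorem 2, every linear classifier has $m<\Delta/\ln(C/64)$. Some $h$ closer than this to a mean $\mu_c$ is therefore assigned to another class, whose mean is at distance at least $\Delta-\|h-\mu_c\|$ from $h$. ∎

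The same classifier shows how much variability collapse is enough for the terminal phase of training to be possible. It has zero training error whenever every activation of each class $c$ lies within $\min_{c'\ne c}d_{cc'}/(6\ln C)$ of $\mu_c$.

### C. The classes must share a norm

If the shape of the noise depends on the class, the loss is unbounded, even for three Gaussian classes. Take the Simplex ETF
$$\mu_1=(0,1,-1),\qquad\mu_2=(-1,0,1),\qquad\mu_3=(1,-1,0).$$
Give class $c$ variance $\sigma^2$ along the coordinate vector $e_c$ and $\varepsilon^2\sigma^2$ in the other two directions. The lines $\mu_c+\mathbb Re_c$ are at mutual Euclidean distance $2$. Choosing the nearest line therefore has exponent at least $1/(2\varepsilon^2)$.

Now put $x_{c,c\pm1}=\mu_c\mp3e_c$, with indices modulo $3$. For each $c$ we have $\sum_{j\ne c}x_{cj}=\sum_{i\ne c}x_{ic}$. Any affine scores thus satisfy
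$$\sum_{i\ne j}\big(s_i(x_{ij})-s_j(x_{ij})\big)=0.$$
Some term is nonpositive, so every linear decoder has exponent at most $9/2$, however small $\varepsilon$ is.

## 5. The price of linearity sharpens previous insights

Two earlier results bear directly on the problem. The first gives the classical bound on the price. The second, from electrical network theory, gives the method that improves it.

### A. John (1948)

**Proposition 5** ([2]). *Every norm on $\mathbb R^p$ has Banach–Mazur distance $d_{\rm BM}\le\sqrt p$ from Euclidean space. Here $d_{\rm BM}$ is the least $D$ for which some Euclidean norm satisfies $|v|\le\|v\|\le D|v|$ for all $v$.*

For a positive definite matrix $A$, the NCC rule in the norm $|v|^2=\langle Av,v\rangle$ is linear. By (1), its margins are $\langle Av,v\rangle/(2\|Av\|_*)$ with $v=\mu_c-\mu_{c'}$. Therefore
$$\bar\kappa(M)\le\alpha:=\inf_{A\succ0}\ \max_{v\ne0}\frac{\|v\|\,\|Av\|_*}{\langle Av,v\rangle}.\tag{2}$$

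With Proposition 5 this gives $\bar\kappa\le\sqrt p$. Applied to the affine span of the means, as in the Kadec–Snobar projection theorem, the same reasoning gives $\sqrt{C-1}$. We know of no better earlier bound in terms of $C$.

Theorem 1 replaces that square root by a logarithm. When the number of classes is unrestricted, however, (2) is exactly right.

**Theorem 6.** *For every norm on $\mathbb R^p$, the supremum of $\bar\kappa(M)$ over all $C$ and $M$ equals $\alpha$, and*
$$\tfrac12d_{\rm BM}\le\alpha\le d_{\rm BM}.$$
*Moreover, $\alpha=1$ if and only if the norm is Euclidean.*

*Proof.* See SI Section E. ∎

### B. Schild, Rao and Srivastava (2018); Gurel-Gurevich, Nachmias and Sachdeva (2026)

**Proposition 7** ([3, 4]). *Consider an undirected graph on $n$ vertices, with incidence matrix $B$ and diagonal conductance matrix $K$. The entrywise absolute value of $K^{1/2}B(B^\top KB)^\dagger B^\top K^{1/2}$ has spectral norm $O(\log n)$.*

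The bound $O(\log^2n)$ is from [3], and the optimal order is from [4].

The link with classification is that every obstruction to a large margin is a network on the classes (Lemma S1). These networks are directed, because the existence of suitable biases is a condition on every directed cycle of classes. We therefore need a directed form of Proposition 7.

Call weights $\lambda_{ij}\ge0$, $i\ne j$, a *circulation* if $\sum_i\lambda_{ic}=\sum_j\lambda_{cj}$ at every vertex $c$.

**Theorem 8.** *Let $\lambda$ be a circulation on $n\ge2$ vertices with strongly connected support, and let $r_{ij}>0$. Suppose that vectors $\mu_c$ and $\xi_{ij}$ in a finite-dimensional normed space satisfy $\|\xi_{ij}\|\le r_{ij}$ and*
$$\sum_i\lambda_{ic}(\mu_c-\mu_i)=\sum_i\lambda_{ic}\xi_{ic}-\sum_j\lambda_{cj}\xi_{cj}\qquad\text{for all }c.\tag{3}$$
*Then*
$$\sum_{i,j}\lambda_{ij}r_{ij}\|\mu_j-\mu_i\|\le4\theta\ln n\sum_{i,j}\lambda_{ij}r_{ij}^2,$$
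*where $\theta=\frac43$ in general and $\theta=1$ if all the $r_{ij}$ are equal.*

*Proof.* See SI Section B. ∎

For symmetric $\lambda$, this is essentially a vector-valued form of Proposition 7. The proof follows the scheme of [4]: split the Green function into two heat kernels, and control each by entropy dissipation. Here we carry it out without reversibility.

## 6. Related works

### A. Optimal class-means

Work on the coding model of [1] has concentrated on choosing the means in Euclidean geometry. Examples are the resolution of the weak simplex conjecture [5] and the study of many classes in few dimensions [6]. In this paper the means are given, and the decoder class is what is being tested.

### B. Linear multiclass rules and power diagrams

The decision regions of a linear classifier form a power diagram [7]. Linear programs for finding one are classical [8], and Euclidean margins are studied in [9]. Lemma S1 is the corresponding theorem of the alternative.

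Daniely, Sabato and Shalev-Shwartz [10] showed that all-pairs classifiers are more expressive than a single family of linear scores. Our theorems measure that gap, in terms of margin, on collapsed classes.

Approximate Voronoi diagrams reach a factor $1+\varepsilon$ using a number of cells exponential in the dimension, including for non-Euclidean distances [11]. Corollary 4 uses exactly one convex cell per site.

### C. Sources of the constructions

The test function in SI Section D discretizes $x_1\ln(1/|x|)$, the classical example behind the unboundedness of second-order Riesz transforms on $L^\infty$. The logarithmic upper bound for electrical flows on the torus is due to Lawler and Narayanan [12].

Padding by many individually weak coordinates follows the idea of Tsipras et al. [13]. The boundedness step in SI Section E is a qualitative form of Kovalev's quasisymmetry theorem for $\delta$-monotone maps [14].

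## 7. Conclusion

After variability collapse, a linear last layer can come within a factor $O(\log C)$ of the best possible margin in every norm. The Simplex ETF geometry does not remove this factor.

Two quantities remain undetermined: the leading constant, which lies between $\frac12$ and $2$, and the exact growth rate for $\ell_q$ with $q\notin\{1,2,\infty\}$. The results concern the best linear classifier, and do not assert that training finds it.

# Supplementary Material

## A. Obstructions to linear classification

**Lemma S1.** *Given numbers $r_{ij}\ge0$ for $i\ne j$, exactly one of the following holds.*

*(a) Some linear classifier has $m_{ij}>r_{ij}$ for all $i\ne j$.*

*(b) There are a nonzero circulation $\lambda$ and points $x_{ij}$ with $\|x_{ij}-\mu_i\|\le r_{ij}$ such that*
$$\sum_i\lambda_{ic}x_{ic}=\sum_j\lambda_{cj}x_{cj}\qquad\text{for all }c.\tag{4}$$

*Proof.* View $(W,b)$ as a $C\times(p+1)$ matrix. Its inner product with $(e_i-e_j)(x^\top,1)$ is $s_i(x)-s_j(x)$. Let $\mathcal K$ be the convex hull of all these matrices, over $i\ne j$ and $\|x-\mu_i\|\le r_{ij}$. This set is compact.

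Statement (a) says that some linear functional is positive on $\mathcal K$. By the separation theorem, this is equivalent to $0\notin\mathcal K$.

Since balls are convex, $0\in\mathcal K$ if and only if
$$\sum_{i\ne j}\lambda_{ij}(e_i-e_j)(x_{ij}^\top,1)=0$$
for some nonzero $\lambda\ge0$, with one admissible point $x_{ij}$ for each pair. The last column of this identity says that $\lambda$ is a circulation. The other columns are (4). ∎

## B. Proof of Theorem 8

### Two adjoint Markov chains

Define
$$\pi^{\rm in}_c=\sum_i\lambda_{ic}r_{ic}^2,\qquad \pi^{\rm out}_c=\sum_j\lambda_{cj}r_{cj}^2,\qquad\pi=\pi^{\rm in}+\pi^{\rm out}.$$
Rescale $\lambda$ so that $\sum_c\pi_c=1$. Then $\sum\lambda_{ij}r_{ij}^2=\frac12$.

For functions $g$ on the vertices, put
$$Lg(c)=\frac1{\pi_c}\sum_i\lambda_{ic}\big(g(i)-g(c)\big),\qquad L^*g(c)=\frac1{\pi_c}\sum_j\lambda_{cj}\big(g(j)-g(c)\big).$$
Because $\lambda$ is a circulation, these operators are adjoint in $L^2(\pi)$. Both generate irreducible Markov chains with stationary law $\pi$. All operators act coordinatewise on vector-valued functions.

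For functions $\xi$ on the edges, put
$$D\xi(c)=\frac1{\pi_c}\Big(\sum_i\lambda_{ic}\xi_{ic}-\sum_j\lambda_{cj}\xi_{cj}\Big).$$
Hypothesis (3) reads $-L\mu=D\xi$. Summation by parts gives
$$\sum_c\pi_c\,g(c)\,D\xi(c)=\sum_{i,j}\lambda_{ij}\big(g(j)-g(i)\big)\xi_{ij}.\tag{5}$$

### An entropy estimate

**Lemma S2.** *If $\|\xi_{ij}\|\le r_{ij}$ on all edges, in any norm, then*
$$\int_0^\infty\sum_v\pi_v\|e^{tL}D\xi(v)\|^2\,dt\le\theta\ln n.$$
*The same holds with $L^*$ in place of $L$.*

*Proof.* Fix a vertex $v$ and let $f=f_t=e^{tL^*}(\mathbf 1_v/\pi_v)$. For $t>0$ this function is positive, and $\sum_c\pi_cf(c)=1$. By adjointness and (5),
$$e^{tL}D\xi(v)=\sum_{i,j}\lambda_{ij}\big(f(j)-f(i)\big)\xi_{ij}.\tag{6}$$

The entropy $H(t)=\sum_c\pi_cf_t(c)\ln f_t(c)$ is continuous, equals $\ln(1/\pi_v)$ at $t=0$, and tends to $0$ as $t\to\infty$. For a circulation, $\sum\lambda_{ij}(F(j)-F(i))=0$ for every function $F$. Using this with $F=f$ and $F=f\ln f$ gives
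$$-H'(t)=\sum_{i,j}\lambda_{ij}\big(f(i)-f(j)\big)\ln f(i)=\sum_{i,j}\lambda_{ij}\Big[f(j)\ln\frac{f(j)}{f(i)}-f(j)+f(i)\Big].$$

For $x,y>0$, Taylor's formula and Jensen's inequality for the density $2(1-u)$ on $[0,1]$ give
$$x\ln\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-u)\,du}{y+u(x-y)}\ \ge\ \frac{3(x-y)^2}{2x+4y}.$$
Set $a_{ij}=\frac43f(i)+\frac23f(j)$. It follows that
$$\sum_{i,j}\lambda_{ij}\frac{(f(j)-f(i))^2}{a_{ij}}\le-H'(t).$$
We also have
$$\sum_{i,j}\lambda_{ij}a_{ij}r_{ij}^2=\sum_cf(c)\big(\tfrac43\pi_c^{\rm out}+\tfrac23\pi_c^{\rm in}\big)\le\theta.$$
The value $\theta=\frac43$ is always valid here. When $r$ is constant, $\pi^{\rm in}=\pi^{\rm out}=\pi/2$, and $\theta=1$ is valid.

Apply the triangle inequality to (6), then Cauchy–Schwarz with the last two displays:
$$\|e^{tL}D\xi(v)\|^2\le-\theta H'(t).$$
Integrate in $t$ and average over $v$. The result is at most $\theta\sum_v\pi_v\ln(1/\pi_v)\le\theta\ln n$.

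Reversing all edges preserves $\pi$, exchanges $L$ with $L^*$, and changes the sign of $D\xi$. This proves the second assertion. ∎

### Completion of the proof

Choose dual vectors $\eta_{ij}$ with
$$\|\eta_{ij}\|_*=r_{ij},\qquad\langle\eta_{ij},\mu_j-\mu_i\rangle=r_{ij}\|\mu_j-\mu_i\|.$$
Let $\bar\mu=\sum_c\pi_c\mu_c$. Since $-L\mu=D\xi$ and $e^{tL}\mu\to\bar\mu$ exponentially fast,
$$\mu-\bar\mu=\int_0^\infty e^{tL}D\xi\,dt=2\int_0^\infty e^{tL}e^{tL}D\xi\,dt.$$
By (5) and adjointness,
$$\begin{aligned}\sum_{i,j}\lambda_{ij}r_{ij}\|\mu_j-\mu_i\|&=\sum_c\pi_c\langle D\eta(c),\mu_c-\bar\mu\rangle\\&=2\int_0^\infty\sum_v\pi_v\big\langle e^{tL^*}D\eta(v),\,e^{tL}D\xi(v)\big\rangle\,dt.\end{aligned}$$
Apply Cauchy–Schwarz, and use Lemma S2 once in each of the norms $\|\cdot\|$ and $\|\cdot\|_*$. The right side is at most $2\theta\ln n$, which equals $4\theta\ln n\sum\lambda_{ij}r_{ij}^2$. ∎

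## C. Proof of Theorem 1

Suppose that alternative (b) of Lemma S1 holds with positive $r_{ij}$. Put $\xi_{ij}=x_{ij}-\mu_i$. Then (4) and the circulation property give (3).

Every edge in the support of a circulation lies on a directed cycle, so the connected components of the support are strongly connected. Restrict to one component containing an edge. It has $n$ vertices, where $2\le n\le C$. Normalize $\sum\lambda_{ij}=1$.

**The price $\kappa$.** If $r_{ij}=r$ for all pairs, Theorem 8 gives $\Delta\le4r\ln C$. Hence (a) holds for every $r<\Delta/(4\ln C)$, and $\kappa\le2\ln C$.

**The price $\bar\kappa$.** If $r_{ij}=t\,d_{ij}$, Theorem 8 gives $1\le\frac{16}3t\ln C$. Hence (a) holds for every $t<3/(16\ln C)$, and $\bar\kappa\le\frac83\ln C$.

**The $\ell_q$ norms.** For any edge function $\xi$, equation (3) determines $\mu$ up to a constant. Thus $(T\xi)_{ij}=\mu_j-\mu_i$ defines a linear operator acting coordinatewise. For a normed space $X$, let $N(X)$ be the best constant in
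$$\sum\lambda_{ij}\|(T\xi)_{ij}\|_X\le N(X)\max\|\xi_{ij}\|_X.$$
Theorem 8 gives $N(X)\le4\ln C$. This includes complex $\ell_1^p$ and $\ell_\infty^p$, viewed as real spaces.

In a Hilbert space, pair (3) with $\mu_c$ and sum over $c$:
$$\tfrac12\sum\lambda_{ij}\|\mu_j-\mu_i\|^2=\operatorname{Re}\sum\lambda_{ij}\langle\mu_j-\mu_i,\xi_{ij}\rangle.$$
Cauchy–Schwarz then gives $N(\ell_2^p)\le2$.

The Riesz–Thorin theorem for mixed norms [15] states that operator norms between complex mixed Lebesgue spaces are log-convex in the reciprocal exponents. With $\vartheta=|1-2/q|$, it yields
$$N(\ell_q^p)\le2^{1-\vartheta}(4\ln C)^\vartheta=2(2\ln C)^\vartheta.$$
So (b) with constant $r$ forces $\Delta\le2r(2\ln C)^\vartheta$. The bound on $\kappa$ follows as before. ∎

## D. Sharpness for Simplex ETFs

### A test function on the torus

Let $N\ge8$, and write $i\sim j$ for adjacency in the square grid on $\mathbb Z_N^2$. Call $(\nu,\zeta)$ *admissible* if $\nu$ is a real function on the vertices, $\zeta_{ij}=-\zeta_{ji}\in[-1,1]$ on the edges, and
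$$\sum_{j\sim i}\big(\nu(j)-\nu(i)-\zeta_{ij}\big)=0\qquad\text{for all }i.\tag{7}$$

**Lemma S3.** *For any two distinct vertices $a,a'$, some admissible pair has $\nu(a')-\nu(a)\ge\ln(N/4)$.*

*Proof.* Put $R=N/2$. By symmetry, assume $a=0$ and $a'=(k,k')$ with $|k'|\le k$ and $1\le k\le R$.

If $k\ge\ln(R/2)$, let $\nu$ be the graph distance from $0$ and set $\zeta_{ij}=\nu(j)-\nu(i)$. This pair has the required properties. From now on, assume $k<\ln(R/2)$.

*Construction.* On the plane, define
$$u(t)=\max\Big\{0,\ \ln\frac R{t+1}\Big\},\qquad\nu(x)=x_1u(\|x\|_\infty),\qquad\psi(x)=x_2u(\|x\|_\infty).$$
For an oriented edge $(i,j)$ of $\mathbb Z^2$, let $(i^*,j^*)$ be its counterclockwise quarter-turn about its midpoint. Set
$$\zeta_{ij}=\big[\nu(j)-\nu(i)\big]-\big[\psi(j^*)-\psi(i^*)\big].$$
This is antisymmetric. The four edges leaving a vertex turn into a closed square, so (7) holds.

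*The bound on $\zeta$.* Let $y$ be the midpoint of the edge and put $t=\|y\|_\infty$. One coordinate of $y$ is an integer and the other is half an odd integer. Hence $\min(|y_1|,|y_2|)\le t-\frac12$.

Consider the edge and its quarter-turn. On one of these two segments, $\|\cdot\|_\infty$ is constantly $t$. The endpoints of the other have norms $t\pm\frac12$. Put
$$\omega=u(t-\tfrac12)-u(t+\tfrac12),\qquad\text{so that}\qquad0\le\omega\le\frac1{t+\frac12}.$$
For a horizontal edge,
$$\begin{aligned}|\zeta_{ij}|&=\big|(t+\tfrac12)u(t+\tfrac12)-(t-\tfrac12)u(t-\tfrac12)-u(t)\big|\\&=(t-\tfrac12)\,\omega+u(t)-u(t+\tfrac12)\ \le\ (t+\tfrac12)\,\omega\ \le\ 1.\end{aligned}$$
For a vertical edge, one of the two brackets defining $\zeta_{ij}$ vanishes. The other has absolute value $\min(|y_1|,|y_2|)\,\omega\le1$.

*Passage to the torus.* The function $\nu$ vanishes where $\|x\|_\infty\ge R-1$, and $\zeta$ vanishes where $t\ge R-\frac12$. Their translates by $N\mathbb Z^2$ therefore have disjoint supports. Summing the translates gives an admissible pair on the torus.

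*The value at $a'$.* We have $k+1<1+\ln(R/2)\le R/2$. Using $2^k\ge k+1$,
$$\Big(\frac R{k+1}\Big)^k\ge\frac{2^{k-1}R}{k+1}\ge\frac R2.$$
Thus $\nu(a')-\nu(0)=k\,u(k)\ge\ln(R/2)=\ln(N/4)$. ∎

### From test functions to class-means

**Lemma S4.** *In $\ell_\infty$, and also in $\ell_1$, of suitable dimension, there are points $\mu_i$, $i\in\mathbb Z_N^2$, with pairwise distances at least $\ln(N/4)$. For these points, alternative (b) of Lemma S1 holds with $r_{ij}=\frac12$.*

*Proof.* We first find $\mu$ with the stated distances, and an antisymmetric $\xi$ with $\|\xi_{ij}\|\le1$, such that
$$\sum_{j\sim i}(\mu_j-\mu_i-\xi_{ij})=0\qquad\text{for all }i.\tag{8}$$

For $\ell_\infty$, use one coordinate for each pair $\{a,a'\}$. In that coordinate, let $(\mu,\xi)$ be the pair $(\nu,\zeta)$ of Lemma S3.

For $\ell_1$, use one coordinate for each edge, and fix an orientation of the edges. Let $\xi_{ij}=-\xi_{ji}$ be the coordinate vector of the oriented edge $(i,j)$. The Poisson equation (8) has a solution $\mu$, because the graph is connected and $\sum_i\sum_{j\sim i}\xi_{ij}=0$.

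Given $a,a'$, take $(\nu,\zeta)$ from Lemma S3 and view $\zeta$ as a vector with $\|\zeta\|_\infty\le1$. Then $i\mapsto\langle\zeta,\mu_i\rangle$ and $\nu$ both solve (7), so they differ by a constant. Hence
$$\|\mu_{a'}-\mu_a\|_1\ge\nu(a')-\nu(a)\ge\ln(N/4).$$

In both cases, set $\lambda_{ij}=1$ and $x_{ij}=\mu_i+\frac12\xi_{ij}$ for $i\sim j$. For other pairs set $\lambda_{ij}=0$ and $x_{ij}=\mu_i$. Since $x_{ji}-x_{ij}=\mu_j-\mu_i-\xi_{ij}$ on edges, (8) is exactly (4). ∎

### Proof of Theorem 2

Let $N=\lfloor\sqrt C\rfloor$. Then $N\ge8$ and $\ln(N/4)>\frac12\ln(C/64)$.

Take the points of Lemma S4, add $C-N^2$ distant points, and translate so that the mean is zero. Call the results $\mu_c^0$ and their Gram matrix $G$. Their pairwise distances are still at least $\ln(N/4)$. Alternative (b) still holds, with translated points $x_{ij}$ and with $\lambda=0$ at the new classes.

Since $G\mathbf 1=0$, the matrix $a(I-\frac1C\mathbf 1\mathbf 1^\top)-G$ is positive semidefinite of rank $C-1$ for large $a$. Fix such an $a$, and let $y_1,\dots,y_C\in\mathbb R^C$ have this Gram matrix. These vectors are distinct.

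Let $E_k$ be the Euclidean isometry that repeats each coordinate $k$ times and divides by $\sqrt k$. Define
$$\mu_c=(\mu_c^0,\ E_ky_c)\quad\text{for }\ell_\infty,\qquad\qquad\mu_c=k^{-1/2}(E_k\mu_c^0,\ y_c)\quad\text{for }\ell_1.$$
In both cases the $\mu_c$ form a Simplex ETF.

The first block is the image of $\mu_c^0$ under a linear isometry $J$ of the norm in question. The second block has norm $O(k^{-1/2})$. Thus $\Delta\ge\ln(N/4)$. The points $(Jx_{ij},0)$ satisfy (4) and lie within $\frac12+O(k^{-1/2})$ of $\mu_i$. By Lemma S1, every linear classifier has $m\le\frac12+O(k^{-1/2})$. For large $k$, this gives $\kappa(M)>\frac12\ln(C/64)$.

Finally, by (1) the self-dual classifier has $m_{cc'}=\|v\|_2^2/(2\|v\|_*)$, where $v=\mu_c-\mu_{c'}$.

- For $\ell_\infty$, we have $\|v\|_2^2=2a$ and $\|v\|_1\ge\sqrt k\,\|y_c-y_{c'}\|_1$.
- For $\ell_1$, we have $\|v\|_2^2=2a/k$ and $\|v\|_\infty\ge\|y_c-y_{c'}\|_\infty/\sqrt k$.

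In both cases $m=O(k^{-1/2})$, which is below $\varepsilon\Delta$ for large $k$. ∎

## E. Proof of Theorem 6

For $p=1$ all the quantities equal $1$, so assume $p\ge2$. We begin with an observation.

**Lemma S5.** *Suppose a nonzero positive semidefinite matrix $A$ satisfies*
$$K\langle Av,v\rangle\ge\|v\|\,\|Av\|_*\qquad\text{for all }v.\tag{9}$$
*Then $A$ is positive definite.*

*Proof.* Otherwise choose $v_0\ne0$ with $Av_0=0$, and $v_1$ with $Av_1\ne0$. For $v=v_1+tv_0$, the left side of (9) is constant in $t$, while the right side is unbounded. ∎

### The supremum equals $\alpha$

By (2), it suffices to show that $\alpha\le K$ whenever $\bar\kappa(M)<K$ for all $M$.

Fix $e\ne0$. Every finite set $F\supseteq\{0,e\}$ then carries scores $s_x=\langle w_x,\cdot\rangle+b_x$, $x\in F$, with $m_{xy}\ge\|x-y\|/(2K)$. Adding (1) for the pairs $(x,y)$ and $(y,x)$ gives
$$K\langle w_x-w_y,x-y\rangle\ge\|w_x-w_y\|_*\|x-y\|,\qquad\text{and also}\qquad s_x(x)\ge s_y(x).\tag{10}$$
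Subtract $s_0$ from all scores and rescale, so that $s_0=0$ and $\|w_e\|_*=1$. Call such a family a *normalized solution* on $F$.

*Step 1: boundedness.* By equivalence of norms, there is $\delta>0$, independent of $F$, such that
$$\langle w_x-w_y,x-y\rangle\ge\delta\|w_x-w_y\|_2\|x-y\|_2.$$
Call a point $z$ *controlled* if $w_z$ is bounded uniformly over all normalized solutions on sets containing some fixed finite set that includes $z$. The points $0$ and $e$ are controlled.

Suppose $x$ and $y$ are controlled. Let $u,u'$ be the Euclidean unit vectors along $z-x$ and $z-y$, and suppose $\|u+u'\|_2\le\delta$. Then
$$\begin{aligned}\delta\big(\|w_z-w_x\|_2+\|w_z-w_y\|_2\big)&\le\langle w_z-w_x,u\rangle+\langle w_z-w_y,u'\rangle\\&\le\delta\|w_z\|_2+\|w_x\|_2+\|w_y\|_2.\end{aligned}$$
Hence $\delta\|w_z\|_2\le(1+\delta)(\|w_x\|_2+\|w_y\|_2)$, and $z$ is controlled.

Taking $x=0$ and $y=e$ shows that a small closed Euclidean ball about $e/2$ is controlled.

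Now suppose a closed ball of radius $\rho$ is controlled. Let $z$ be at distance $\rho'$ from its center, where $\rho<\rho'\le(1+\delta^2/8)\rho$. In a plane through $z$ and the center, let $x,y$ be the two points of tangency from $z$. Then
$$\|u+u'\|_2=2\sqrt{1-\rho^2/\rho'^2}\le\delta,$$
so $z$ is controlled. The controlled ball thus grows by a fixed factor, and by iteration every point is controlled.

The biases are bounded as well, because (10) and $s_0=0$ give $-\langle w_x,x\rangle\le b_x\le0$.

*Step 2: a limit.* Choose one normalized solution for each $F$, and take limits along an ultrafilter refining the inclusion order on finite sets. By Step 1 all the limits are finite. We obtain scores $s_x$ for every $x\in\mathbb R^p$, satisfying (10), with $w_0\ne w_e$.

The function $f=\sup_ys_y$ is convex and finite, since $f(x)=s_x(x)$. The vector $w_x$ is a subgradient of $f$ at $x$. Therefore $w=\nabla f$ almost everywhere, and $f$ is not affine.

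*Step 3: a Hessian.* Choose a smooth, compactly supported probability density $\varphi$ such that $f*\varphi$ is not affine. This is possible because $f$ is a limit of such convolutions.

Average the first inequality in (10) over translations, with weight $\varphi$. By the triangle inequality, it also holds for $w*\varphi=\nabla(f*\varphi)$. Put $y=x+tv$, divide by $t^2$, and let $t\to0$. This shows that every Hessian $A$ of $f*\varphi$ satisfies (9).

These Hessians are positive semidefinite and not all zero. By Lemma S5, one of them is positive definite. Hence $\alpha\le K$.

### Comparison with the Banach–Mazur distance

Fix $A\succ0$, and write $|v|^2=\langle Av,v\rangle$. Define
$$a=\max_{|v|=1}\|v\|,\qquad a'=\max_{|v|=1}\|Av\|_*=\max_{v\ne0}\frac{|v|}{\|v\|}.$$
Then $d_{\rm BM}=\inf_Aaa'$. Since $\|v\|\|Av\|_*\le aa'|v|^2$, we get $\alpha\le d_{\rm BM}$.

For the other direction, choose $|x|=|y|=1$ with $\|x\|=a$ and $\|Ay\|_*=a'$. Choose the sign of $y$ so that $g=\langle Ax,y\rangle\ge0$.

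A norming functional of $x$ is bounded by $a|\cdot|$, with equality at $x$. It must therefore equal $aAx$, and so $\|x+y\|\ge a(1+g)$. The same argument for the norm $v\mapsto\|Av\|_*$ gives $\|A(x+y)\|_*\ge a'(1+g)$.

Since $|x+y|^2=2(1+g)$, the ratio in (2) at $v=x+y$ is at least $aa'/2$. Hence $\alpha\ge d_{\rm BM}/2$.

### The case $\alpha=1$

Euclidean norms have $\alpha=1$. Conversely, suppose $\alpha=1$. Take a minimizing sequence in (2) with trace $1$, and pass to a limit $A$. This matrix satisfies (9) with $K=1$, and it is positive definite by Lemma S5.

Thus $\langle Av,v\rangle=\|v\|\|Av\|_*$ for all $v$. Equivalently, $\|v\|Av/|v|^2$ is a subgradient of $\|\cdot\|$ at every $v\ne0$.

The locally Lipschitz function $\ln\|v\|-\ln|v|$ therefore has zero gradient almost everywhere on the connected set $\mathbb R^p\setminus\{0\}$. It is constant, so the norm is Euclidean. ∎
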